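# Ties and adaptive inference for the common change point in count and binary panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a common break has non-vanishing size, its least squares and maximum likelihood estimators are usually said to converge to the maximizer of a two-sided random walk. For count and binary data this walk can have several maximizers. We determine which one is selected in exponential family panels. The choice is made by the estimation error of the nuisance parameters, and even series without a break can change the limit law. For a fixed number of series, the sampling distribution then need not admit a uniformly consistent estimator, and the adaptive procedure of Bhattacharjee, Banerjee and Michailidis can have a random limit. Nevertheless, we prove that its confidence intervals are valid, uniformly over all asymptotic regimes, because it estimates the conditional law of the error given the sufficient statistics. The signal-to-noise condition we need is much weaker than the one previously imposed. We show that it is sharp by computing the coverage at its boundary.

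## 1. Introduction

Asymptotic inference on a change of fixed size goes back to Hinkley (1970) and, for binary data, to Hinkley and Hinkley (1970). Two principles have guided the subject since. The estimation error converges to the maximizer of a two-sided random walk, and estimating the other parameters does not affect this limit (Hinkley, 1972; see also Fotopoulos et al., 2010). For a break shared by many series, limit laws were obtained by Bai (2010) and Horváth et al. (2017).

Bhattacharjee, Banerjee and Michailidis (2017), henceforth BBM, developed the panel theory for both least squares and maximum likelihood, with count and binary data as a main motivation. Their limit law takes three forms, depending on the size of the break. They therefore proposed an *adaptive procedure*: simulate from the fitted model, date the break again with the fitted parameters held fixed, and use the quantiles of the simulated errors.

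Their arguments require the limiting walk to have a unique maximizer, and for discrete data this can fail. It fails when a success probability moves from $p$ to $1-p$. It also fails for the likelihood of a Poisson panel in which the break redistributes a constant total rate. General theory then only brackets the limit between the smallest and the largest maximizer (Ferger, 2004). The theorem of Seijo and Sen (2011) on the smallest maximizer does not help, since the ties here appear only in the limit.

This paper asks: *which of the tied dates does the estimator choose, and does the adaptive interval still cover the break?* We obtain three answers.

1. The ties are broken by the estimation error of the nuisance parameters. With finitely many series, this error acts as a random change of score. With many series, it acts as an independent Gaussian random walk.
2. With finitely many series the adaptive procedure can be inconsistent for the sampling distribution, and no other procedure is uniformly consistent.
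3. The adaptive interval is nevertheless uniformly valid, as long as the total signal divided by the number of series diverges. When this ratio stays bounded, the interval can undercover.

**Problem Formulation:** Consider a regular, minimal exponential family on $\mathbb R^d$ with densities $\exp\{\theta'y-\beta(\theta)\}$. Write $P_\mu$ for the member with mean $\mu$, where $\mu$ ranges over an open convex set $\mathcal M$. Examples are the Bernoulli, Poisson, categorical and normal models, and the zero-inflated Poisson model with statistic $(X,I(X=0))$.

We observe independent variables $X_{kt}$ for $1\le k\le m$ and $1\le t\le n$. Their law is $P_{\mu_{1k}}$ for $t\le s=n\tau_n$ and $P_{\mu_{2k}}$ for $t>s$. Stacking over $k$ gives vectors $X_t,\mu_1,\mu_2\in\mathbb R^{md}$, and for a stacked vector $u$ we write $P_u$ for the product law. Put
$$\Delta=\|\mu_1-\mu_2\|^2 .$$
The quantities $m,s,\mu_1,\mu_2$ may depend on $n$. Following BBM, Regimes (a), (b) and (c) mean that $\Delta$ tends to $\infty$, to $0$, and to a positive constant, respectively.

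Let $\psi(y)=|y|^2/2$ for least squares, and let $\psi(y)=\sup_\theta\{\theta'y-\beta(\theta)\}$ for maximum likelihood. For stacked $y$, put $\Psi(y)=\sum_k\psi(y_k)$. The estimator $\hat s$ is any maximizer, over the integers $j$ in $\mathcal T=[c^*n,(1-c^*)n]$, of
$$L(j)=j\Psi(u_j)+(n-j)\Psi(v_j),\qquad u_j=\frac1j\sum_{t\le j}X_t,\qquad v_j=\frac1{n-j}\sum_{t>j}X_t .$$
Write $\hat h=\hat s-s$ and $F_n(h)=P(\hat h\le h)$. **Every theorem below holds for both choices of $\psi$.** When $d>1$, least squares is applied to the whole sufficient statistic.

The following table is a road map.

| Topic | Statement | Proof |
|---|---|---|
| Limit law, fixed $m$ | Theorem 2.1 | Section 4.2 |
| Limit law, $m\to\infty$ | Theorem 2.2 | Section 4.3 |
| Estimation of $F_n$ | Theorem 3.1 | Section 4.4 |
| Validity of the adaptive interval | Theorem 3.2 | Section 4.5 |
| Sharpness of the signal condition | Theorem 3.3 | Section 4.6 |

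## 2. Asymptotic distribution of the estimators in the presence of ties

We use the following assumptions.

**(A1)** All $\mu_{ik}$ lie in a fixed compact convex set $\Lambda\subset\mathcal M$.

**(A2)** $c_0\le\tau_n\le1-c_0$ for a constant $c_0>c^*>0$.

**(A3)** $\log m=o(n)$.

**(SNR1)** $n\Delta/m\to\infty$.

(SNR1) is the condition under which BBM obtain the rate of the least squares estimator. It implies (A3) when $\Delta$ is bounded.

Denote the tangent to $\Psi$ at $u$ by $\Psi_u(y)=\Psi(u)+\nabla\Psi(u)'(y-u)$. Define the affine *scores*
$$g_{u,v}=\Psi_u-\Psi_v,\qquad g=g_{\mu_1,\mu_2}.$$
For maximum likelihood, $g_{u,v}=\log(dP_u/dP_v)$. For least squares, $g_{u,v}(y)=\frac12(\|y-v\|^2-\|y-u\|^2)$.

Let $x=(x_t)_{t\in\mathbb Z}$ be independent, with $x_t\sim P_{\mu_1}$ for $t\le0$ and $x_t\sim P_{\mu_2}$ for $t>0$. For a function $f$, define the two-sided walk
$$S_f(h;x)=\sum_{t=1}^hf(x_t)\quad(h\ge0),\qquad S_f(h;x)=-\sum_{t=h+1}^0f(x_t)\quad(h<0).$$
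The walk $S_g$ drifts to $-\infty$ in both directions, so its set of maximizers $\mathcal A$ is finite and nonempty.

Let $\Sigma_i$ be the covariance matrix of $P_{\mu_i}$, and let $H_i=\nabla^2\Psi(\mu_i)$. Thus $H_i$ is the identity for least squares and $\Sigma_i^{-1}$ for maximum likelihood. The derivative of the score in the direction $z=(z_1,z_2)$ is
$$\ell_z(y)=z_1'H_1(y-\mu_1)-z_2'H_2(y-\mu_2).$$

**Theorem 2.1. Fixed number of series.** *Suppose (A1) and (A2) hold, $m$ is fixed, $\tau_n\to\tau$, and $\mu_i=\mu_i^*+\zeta_i/\sqrt n$ with $\mu_1^*\ne\mu_2^*$. Evaluate $x,g,\mathcal A,\Sigma_i$ and $\ell_z$ at $(\mu_1^*,\mu_2^*)$. Let*
$$Z_1\sim\mathcal N(\zeta_1,\Sigma_1/\tau),\qquad Z_2\sim\mathcal N(\zeta_2,\Sigma_2/(1-\tau))$$
*be independent of each other and of $x$. Then*
$$\hat h\ \xrightarrow{\mathcal D}\ \xi_Z:=\arg\max_{h\in\mathcal A}S_{\ell_Z}(h;x),$$
*and this maximizer is almost surely unique.*

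For the next result, let $W$ be a two-sided random walk with standard normal steps, independent of $x$. Put
$$\sigma_n^2=\frac{\operatorname{tr}\{(H_1\Sigma_1)^2\}}{n\tau_n(1-\tau_n)} .$$
For maximum likelihood the numerator is $md$.

**Theorem 2.2. Growing number of series.** *Suppose (A1), (A2) and (SNR1) hold in Regime (c), and $m\to\infty$. Let $G_n$ be the distribution function of the maximizer of $S_g+\sigma_nW$. Then $\|F_n-G_n\|_\infty\to0$.*

*In particular, suppose that a fixed finite set of series has fixed parameters and that the other series have no break. Then*
$$\hat h\ \xrightarrow{\mathcal D}\ \arg\max_{h\in\mathcal A}W(h).$$

**Discussion of Theorems 2.1 and 2.2.** If $\mathcal A$ is almost surely a single point, both limits reduce to the classical one. For one Bernoulli or Poisson series, ties have positive probability exactly when the root of $g$ is rational. This happens on a dense set of parameters. The set has measure zero, but Theorem 2.1 shows that the effect persists in $n^{-1/2}$-neighborhoods of its points. The approximation by $G_n$ in Theorem 2.2 does not require the parameters to converge, so it covers near-ties at every scale.

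### 2.1 Illustrative Examples

**Example 2.1. Bernoulli data.** Let $m=1$, $\mu_1=2/3+\zeta/\sqrt n$ and $\mu_2=1/3$. For both criteria, the limiting score is a positive multiple of $2y-1$. Between two points of $\mathcal A$ the data therefore average $1/2$. Moreover, $\ell_Z(1/2)$ is a negative multiple of $Z_1+Z_2$. Hence $\xi_Z=\min\mathcal A$ if $Z_1+Z_2>0$, and $\xi_Z=\max\mathcal A$ otherwise. An interior point of $\mathcal A$ is never chosen.

In units of one step, the maxima $M_+$ and $M_-$ of the two halves of the walk are independent, with $P(M_\pm\ge k)=2^{-k}$. Thus $P(M_+>M_-)=1/3$. The right half stays strictly negative with probability $1/3$. Consequently,
$$P(\min\mathcal A\le0)=\tfrac23,\qquad P(\max\mathcal A\le0)=\tfrac13+\tfrac12\cdot\tfrac13=\tfrac12,$$
and
$$F_n(0)\to\frac12+\frac16\,\Phi\Big(3\zeta\sqrt{\tau(1-\tau)/2}\Big).\tag{2.1}$$
If $\zeta>0$ and the parameters are known, the criterion selects $\min\mathcal A$, and the corresponding limit is $2/3$. So the estimators with known and with estimated parameters have different limit laws.

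**Example 2.2. Poisson data.** Three series have rates $(\lambda,\eta,\eta)$ before the break and $(\eta,\lambda-\eta,2\eta)$ after it. We examine the limit laws as $\eta\downarrow0$.

Let $I$ be the length of the run of zeros of the first series ending at $t=0$. Let $J$ be the length of the run of zeros of the second series starting at $t=1$. In the limit, $I$ and $J$ are independent geometric variables with mean $\nu=1/(e^\lambda-1)$.

On any fixed window, with probability tending to one, the only nonzero counts come from the first series before the break and the second series after it. For both criteria, Chernoff's inequality gives $P(S_g(h)\ge0)\le\rho^{|h|}$, with $\rho<1$ independent of small $\eta$. Fixed windows therefore suffice to compute the limiting distributions and their moments.

The total rate is preserved, so the likelihood score vanishes on dates with no counts. Hence $\mathcal A=\{-I,\dots,J\}$ with probability tending to one. This has three consequences.

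* **Maximum likelihood on the three series.** On $\mathcal A$ we have $S_{\ell_Z}(h)=h\,\ell_Z(0)$. The error is $-I$ or $J$ with equal probability, so it has mean zero and variance $2\nu^2+\nu$.

* **Least squares on the three series.** On dates with no counts the score equals $-\eta(\lambda-2\eta)<0$. The error is $-I$, with variance $\nu^2+\nu$. BBM show that maximum likelihood has the smaller variance when all individual jumps vanish. Here its variance is up to twice as large, although the two mean squared errors agree.

* **Maximum likelihood after adding series without a break.** Let $m\to\infty$ with $m=o(n)$. Given $I+J=r$, the variable $I$ is uniform on $\{0,\dots,r\}$. Independently of it, the position of the maximum of $W$ within $\mathcal A$ follows the discrete arcsine law (Feller, 1971, XII.8), whose variance is $r(r+1)/8$. The mean squared error is
$$E\Big[\frac{r(r+1)}8+\frac{r(r+2)}{12}\Big]=\frac54\nu^2+\nu .$$

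Thus adding series that carry no information about the break can *reduce* the mean squared error of the maximum likelihood estimator, by a fraction approaching $3/8$.

## 3. Adaptive inference for the change point

For a date $j\in\mathcal T$, write $g_j=g_{u_j,v_j}$. Given the data, draw independent $x_t^*\sim P_{u_j}$ for $t\le0$ and $x^*_t\sim P_{v_j}$ for $t>0$. Let $h^*$ maximize $S_{g_j}(h;x^*)$ over $h\in\mathcal T-j$, with any fixed rule for ties. Let $\hat F_j$ be the distribution function of $h^*$ given the data. If a fitted mean lies outside $\mathcal M$, define $\hat F_j$ arbitrarily.

The procedure of BBM uses $\hat F=\hat F_{\hat s}$. With $\hat q(p)=\min\{h:\hat F(h)\ge p\}$, it reports the interval
$$\mathcal I_\alpha=\big[\hat s-\hat q(1-\alpha/2),\ \hat s-\hat q(\alpha/2)\big].$$
The usual justification is that $\hat F$ estimates $F_n$. Whether it does so depends on the number of series.

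**Theorem 3.1. Estimation of the sampling distribution.**

**(a)** *If (A1)–(A3) and (SNR1) hold and $m\to\infty$, then $E\|\hat F-F_n\|_\infty\to0$.*

**(b)** *In the setting of Theorem 2.1, $\hat F(h)\xrightarrow{\mathcal D}P(\xi_Z\le h\mid Z)$ for every $h$.*

**(c)** *In Example 2.1, let $p_n$ be any estimator and let $\epsilon<1/12$. Then there is a $\zeta$ for which $P(|p_n-F_n(0)|>\epsilon)$ does not tend to zero.*

For instance, if a success probability moves from $2/3$ to $1/3$, then $F_n(0)\to7/12$. The estimate $\hat F(0)$ is asymptotically $1/2$ or $2/3$, with equal probability.

The next theorem identifies what $\hat F$ does estimate. Let
$$T=(u_s,v_s),\qquad F^\circ(h)=P(\hat h\le h\mid T).$$
For given $s$, the statistic $T$ is sufficient, so $F^\circ$ does not depend on $\mu_1$ or $\mu_2$.

**Theorem 3.2. Uniform validity.** *For every sequence of panels satisfying (A1)–(A3) and (SNR1),*
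$$E\|\hat F-F^\circ\|_\infty\to0 .$$
*If $U$ is an independent uniform variable on $(0,1)$, then*
$$U_n:=(1-U)\hat F(\hat h-1)+U\hat F(\hat h)\ \xrightarrow{\mathcal D}\ \mathrm{Uniform}(0,1).$$
*In particular, $\liminf_nP(s\in\mathcal I_\alpha)\ge1-\alpha$.*

The sequence of panels is arbitrary. The conclusions are therefore uniform over all panels satisfying (A1), (A2), $n\Delta/m\ge a_n$ and $\log m\le n/a_n$, for any $a_n\to\infty$. The statement about $U_n$ shows that any overcoverage is due only to the discreteness of the dates.

Finally, (SNR1) cannot be replaced by a fixed lower bound on $n\Delta/m$, however large, in any family. Let $\xi$ be the maximizer of $\mathbb B(y)-|y|/2$, where $\mathbb B$ is a two-sided standard Brownian motion. Define $q_\alpha$ by $P(|\xi|\le q_\alpha)=1-\alpha$.

**Theorem 3.3. Coverage at the boundary.** *Suppose (A1) and (A2) hold, $\Delta\to0$, $m\to\infty$, and*
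$$\frac{\operatorname{tr}(H_1\Sigma_1)}{n\tau_n(1-\tau_n)\,(\mu_1-\mu_2)'H_1(\mu_1-\mu_2)}\to\kappa\in(0,\infty).$$
*Then*
$$P(s\in\mathcal I_\alpha)\to P\Big(|\xi|\le\frac{q_\alpha}{(1+\kappa)^2}\Big)<1-\alpha .$$

The ratio defining $\kappa$ has exact order $m/(n\Delta)$. At $\kappa=1$, the known distribution of $\xi$ (Yao, 1987) gives a coverage of about 66% for a nominal 95% interval.

**Discussion of Theorem 3.2.** The estimator $\hat s$ maximizes the walk built from its own fitted score $g_{\hat s}$. The adaptive procedure keeps this score fixed, so it breaks simulated ties in the same way that the estimator breaks the real ones.

**Remark 3.1.** Using the true parameters in the simulation can destroy the coverage. In Example 2.2, suppose that we simulate the likelihood walk from the true rates and take its smallest maximizer. For small $\eta$, the upper simulated quantile is at most zero. The resulting interval misses $s$ whenever $\hat h>0$. This event has limiting probability close to $e^{-\lambda}/2$, which can be nearly one half.

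### 3.1 Connections to earlier results

**(A)** In Regimes (b) and (c), Theorems 4.1 and 4.2 of BBM assume
$$\frac{\sqrt n\,\Delta}{m\sqrt{\log m}}\to\infty .$$
They relax this condition only when the variances, or the Fisher informations, are common to all series. They also impose sub-Gaussian conditions and the convergence of several parameter sequences. For a break of fixed size, their general condition restricts $m$ to $o(\sqrt n)$, whereas Theorem 3.2 allows $m=o(n)$.

The later least squares procedure of Bhattacharjee et al. (2019) allows dependence, and requires $n\Delta/(m\log m)\to\infty$ for independent data. Wang and Shao (2023) bootstrap a different estimator in the complementary range $\Delta=o(m/n)$, where the limit process is Gaussian. For bootstrap methods in a single series, see Antoch et al. (1995) and Cho and Kirch (2022). To our knowledge, none of this work determines the limit under ties or gives coverage uniformly over ties and near-ties.

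**(B)** Cavaliere and Georgiev (2020) developed the general principle that a bootstrap with a random limit can be valid because it estimates a conditional law. Conditioning on $T$ underlies the exact confidence sets of Worsley (1986) and Siegmund (1988), and Hore and Ramdas (2026) obtain distribution-free sets by permutation. Those sets invert a test at every candidate date. Theorem 3.2 shows that a single simulation at $\hat s$ achieves conditional calibration asymptotically. The closeness of conditional and fitted laws is in the spirit of Diaconis and Freedman (1988). Theorem 3.1(c) uses a contiguity argument of the kind given by Leeb and Pötscher (2006).

**(C)** We do not treat serial dependence, or probit and Tobit models with covariates.

## 4. Proofs

### 4.1 Auxiliary lemmas

Positive constants $c,C$ depend only on the family, $\Lambda$, $c^*$ and $c_0$, and in Section 4.6 also on $\kappa$. Fix a compact convex set $\Lambda'\subset\mathcal M$ containing $\Lambda$ in its interior. Call a stacked vector *admissible* if all its blocks lie in $\Lambda'$.

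On $\Lambda'$, the eigenvalues of $\nabla^2\psi$ and of the covariance matrix lie in $[c,C]$. The third derivatives of $\psi$ are bounded there, and the moment generating functions are uniformly bounded near zero.

Put $B(y,u)=\Psi(y)-\Psi_u(y)$ and $Y_t=X_t-EX_t$. For admissible $y,u$, for $X\sim P_u$, and for any vector $w$, the above bounds and independence across series give
$$\begin{gathered}B(y,u)\asymp\|y-u\|^2,\qquad \mathrm{KL}(P_y,P_u)\le C\|y-u\|^2,\\ \operatorname{Var}(w'X)\asymp\|w\|^2,\qquad E|w'(X-u)|^4\le C\|w\|^4.\end{gathered}\tag{4.1}$$
We also use the identities
$$g_{u,v}(y)=B(y,v)-B(y,u),\qquad\nabla_u\Psi_u(y)=\nabla^2\Psi(u)(y-u).\tag{4.2}$$

Suppose a process $Q_h$ satisfies $E\max_{h\le l}Q_h^2\le Cl\Delta$ for all $l$. Chebyshev's inequality on the blocks $[2^iK,2^{i+1}K)$ then gives
$$P\big(|Q_h|\ge c\Delta h\text{ for some }h\ge K\big)\le\frac{C'}{K\Delta}.\tag{4.3}$$

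Until Section 4.6, assume (A1)–(A3) and (SNR1). By Chernoff's inequality, all $u_j,v_j$ with $j\in\mathcal T$ are admissible, except with probability at most $Cmne^{-cn}\to0$. By Doob's inequality,
$$E\max_{j\in\mathcal T}\big(\|u_j-Eu_j\|^2+\|v_j-Ev_j\|^2\big)\le Cm/n=o(\Delta).$$
Hence there are $\epsilon_n\to0$ and events $\Omega_n$ with $P(\Omega_n)\to1$ such that, on $\Omega_n$, all $u_j,v_j$ are admissible and lie within $\epsilon_n\sqrt\Delta$ of their means.

**Lemma 4.1.** *For integers $K=K_n\ge1$ and all large $n$, the following hold.*

*(i) $P(|\hat h|\ge K)\le C/(K\Delta)+o(1)$.*

*(ii) On $\Omega_n$, each $\hat F_j$ gives mass at most $C/(K\Delta)$ to $\{|h|\ge K\}$.*

*(iii) On $\Omega_n$, $\hat s$ maximizes $j\mapsto\sum_{t\le j}g_{\hat s}(X_t)$ over $\mathcal T$.*

**Proof of (i).** Tangents are affine, and
$$tu_t-(t-1)u_{t-1}=X_t=(n-t+1)v_{t-1}-(n-t)v_t .$$
Therefore
$$L(t)-L(t-1)=g_{u_{t-1},v_t}(X_t)+r_t,\qquad r_t=tB(u_t,u_{t-1})-(n-t+1)B(v_{t-1},v_t).$$
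For $t>s$ this becomes
$$L(t)-L(t-1)=B(\mu_2,v_t)-B(\mu_2,u_{t-1})+a_t'Y_t-b_t'Y_t+r_t,\tag{4.4}$$
where $a_t=\nabla\Psi(u_{t-1})-\nabla\Psi(\mu_2)$ and $b_t=\nabla\Psi(v_t)-\nabla\Psi(\mu_2)$.

We have $Ev_t=\mu_2$ and $Eu_{t-1}-\mu_2=\frac s{t-1}(\mu_1-\mu_2)$. So on $\Omega_n$, the first two terms of (4.4) sum to at most $-c\Delta$. Also, on $\Omega_n$,
$$\|a_t\|,\ \|b_t\|\le C\sqrt\Delta,\qquad |r_t|\le C(\|Y_t\|^2+m)/n .$$

Replace $a_t$ by zero whenever $u_{t-1}$ is inadmissible or $\|a_t\|$ exceeds this bound, and treat $b_t$ likewise. Nothing changes on $\Omega_n$. Now $a_t'Y_t$ is a martingale difference in forward time, and $b_t'Y_t$ is one in reverse time. Both have variance at most $C\Delta$.

By Doob's inequality, the sums of both over $s<t\le s+h$ satisfy the hypothesis of (4.3). For the second, write the sum up to $h$ as the sum up to $l$ minus the sum over $(h,l]$.

The maximal inequality for averages of i.i.d. variables gives
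$$\sup_h\frac1h\sum_{t=s+1}^{s+h}\|Y_t\|^2=O_P(m).$$
Thus the remainders sum to $h\,o_P(\Delta)$, uniformly in $h$. Hence $L(s+h)<L(s)$ for all $h\ge K$, except with probability $C/(K\Delta)+o(1)$. Reversing time handles $h\le-K$.

**Proof of (ii).** We have
$$Eu_j-Ev_j=\min\Big\{\frac sj,\frac{n-s}{n-j}\Big\}(\mu_1-\mu_2),$$
so $\|u_j-v_j\|^2\asymp\Delta$ on $\Omega_n$. By (4.1) and (4.2), the outward steps of the simulated walk have mean at most $-c\Delta$ and variance at most $C\Delta$. Apply (4.3) given the data.

**Proof of (iii).** By convexity,
$$L(j)\ge j\Psi_{u_{\hat s}}(u_j)+(n-j)\Psi_{v_{\hat s}}(v_j)=\sum_{t\le j}g_{\hat s}(X_t)+\sum_{t\le n}\Psi_{v_{\hat s}}(X_t).$$
Equality holds at $j=\hat s$, where the left side is largest. ∎

In Regime (a), Lemma 4.1 with $K=1$ shows that $F_n$, $F^\circ$ and $\hat F$ all approach the distribution function of the point mass at zero. This proves Theorem 3.1(a) and the first assertion of Theorem 3.2 in that regime.

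Our conclusions may be checked along subsequences. We therefore assume that Regime (b) or (c) holds, and that $m$ is constant or tends to infinity. We also assume that the means and variances of $g$ under $P_{\mu_1}$ and $P_{\mu_2}$, divided by $\Delta$, converge.

**Additional notation.** Fix integers $M,N\ge1$. Let $K=\lceil M/\Delta\rceil$ in Regime (b) and $K=\lceil M/\lim\Delta\rceil$ in Regime (c). Then $K\Delta\asymp M$ for large $M$, and $Km/n\to0$. Below, $o(\cdot)$ and $O_P(\cdot)$ terms may depend on $M$ and $N$, but $C$ does not.

Delete the $NK$ observations on each side of the break, and set
$$\tilde u=u_{s-NK},\qquad\tilde v=v_{s+NK},\qquad\tilde g=g_{\tilde u,\tilde v},\qquad\ell=\ell_{(\tilde u-\mu_1,\,\tilde v-\mu_2)}.$$
Arrange the deleted observations into $N$ windows $x^{(1)},\dots,x^{(N)}$, defined by
$$x^{(i)}_t=X_{s+t-(i-1)K}\quad(-K<t\le0),\qquad x_t^{(i)}=X_{s+t+(i-1)K}\quad(0<t\le K).$$
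Let $x^{(0)}$ be a further copy, independent of the data. The windows are i.i.d. and independent of $(\tilde u,\tilde v)$.

Let $\xi_i$ be the smallest maximizer of $S_{\tilde g}(h;x^{(i)})$ over $|h|\le K$, with $\xi_i=0$ if $\tilde u$ or $\tilde v$ is inadmissible. Given $(\tilde u,\tilde v)$, the $\xi_i$ are i.i.d. Denote their conditional distribution function by $\tilde F$.

**Lemma 4.2.** *There are integers $e_n\ge0$, equal to zero in Regime (c), such that:*

*(i) $P(|\hat h-\xi_1|>e_n)\le C/M+o(1)$;*

*(ii) $\omega_n:=\sup_h\{\tilde F(h+e_n)-\tilde F(h-e_n)\}\to0$ in probability;*

*(iii) $E\|\hat F-\tilde F\|_\infty+E\|\hat F_s-\tilde F\|_\infty+\|F_n-E\tilde F\|_\infty\le C/M+o(1)$.*

*Moreover, in Regime (b), $E\|\tilde F-E\tilde F\|_\infty\to0$. In Regime (c), with probability tending to one, $\xi_i$ is the unique maximizer of $S_{g+\ell}(h;x^{(i)})$ over $|h|\le K$.*

**Proof.** *Step 1: the effect of deleting the windows.* On $\Omega_n$, all $u_j,v_j$ lie within $2\sqrt\Delta$ of both $\mu_1$ and $\mu_2$. Consider sums of the form $\sum_t(X_t-u)$ over a run of deleted dates, and the analogous sums in $x^{(0)}$. By Doob's inequality, their norms are
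$$O_P(\sqrt{Km})+O(K\sqrt\Delta)=O_P(\sqrt{Km}),$$
uniformly over runs and over $u$ within $2\sqrt\Delta$ of $\mu_1$.

Since $u_j-\tilde u=j^{-1}\sum_{t=s-NK+1}^j(X_t-\tilde u)$, and similarly for $v_j$, we get
$$\max_{|j-s|\le K}\big(\|u_j-\tilde u\|+\|v_j-\tilde v\|\big)=O_P(\sqrt{Km}/n).\tag{4.5}$$
The second identity in (4.2) and the mean value theorem now give
$$\rho_n:=\max_{i=0,1}\ \max_{|j-s|\le K}\ \max_{|h|\le K}\big|S_{g_j}(h;x^{(i)})-S_{\tilde g}(h;x^{(i)})\big|=O_P(Km/n).$$

Let $E_n$ be the event that, for $i=0,1$, every $h$ at which $S_{\tilde g}(h;x^{(i)})$ is within $2\rho_n$ of its maximum satisfies $|h-\xi_i|\le e_n$. On $E_n$, every maximizer of $S_{g_j}(\cdot\,;x^{(i)})$ with $|j-s|\le K$ is within $e_n$ of $\xi_i$. Steps 2 and 3 choose $e_n$ so that $P(E_n)\to1$ and (ii) holds.

*Step 2: Regime (b).* We have $\|\tilde u-\mu_1\|+\|\tilde v-\mu_2\|=o_P(\sqrt\Delta)$. Given $(\tilde u,\tilde v)$, the steps of $S_{\tilde g}$ therefore have the same means and variances as those of $S_g$, up to $o_P(\Delta)$. Their fourth central moments are $O_P(\Delta^2)$.

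By Donsker's theorem for triangular arrays, the conditional law of $y\mapsto S_{\tilde g}(\lfloor Ky\rfloor;x^{(i)})$ on $[-1,1]$ converges in probability. The limit is the law of a nondegenerate two-sided Brownian motion with nonrandom drifts and variances. Its maximizer is almost surely unique and has a continuous distribution.

Since $\rho_n=o_P(1)$, it follows that $P(E_n)\to1$ for some $e_n=o(K)$. Also, $\tilde F(Ky)$ converges uniformly, in probability, to a fixed continuous distribution function. This gives (ii) and the additional claim for Regime (b).

*Step 3: Regime (c).* Here $K$ is fixed and $\rho_n=O_P(m/n)$. We show that estimation noise separates the values of the walk by much more than $m/n$.

Let $y$ be an observation in one of the windows. Taylor's theorem, applied in each series, gives on $\Omega_n$
$$|\tilde g(y)-g(y)-\ell(y)|\le C\sum_k\big(|\tilde u_k-\mu_{1k}|^2+|\tilde v_k-\mu_{2k}|^2\big)(1+|y_k|).\tag{4.6}$$
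By independence, the right side has expectation $O(m/n)$.

For $h<h'$, the values of $S_{g+\ell}$ at $h'$ and at $h$ differ by $(h'-h)(g+\ell)(\bar x)$, where $\bar x$ is the average of the window over $(h,h']$. Put
$$R^2=\|\bar x-\mu_1\|^2+\|\bar x-\mu_2\|^2 .$$
We claim that $\sqrt m/R=O_P(1)$. For constant $m$, this follows from $R^2\ge\Delta/2$. For $m\to\infty$, note that $\|\bar x-\mu_1\|^2$ is a sum of $m$ independent terms, with means at least $c/K$ and bounded variances. The claim then follows from Chebyshev's inequality.

Given the window, $\ell(\bar x)$ is a sum of independent centered terms, one for each retained date. By (4.1), its variance is of order $R^2/n$, and the third absolute moments of its terms sum to at most $CR^3/n^2$. For every fixed $A$, the Berry–Esseen theorem gives
$$P\Big(|g(\bar x)+\ell(\bar x)|\le\frac{Am}n\ \Big|\ x^{(i)}\Big)\le CA\,\frac{\sqrt m}R\sqrt{\frac mn}+\frac C{\sqrt n}=o_P(1).$$
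This bound holds whatever the value of $g(\bar x)$.

There are finitely many pairs $h<h'$. So the smallest gap between values of $S_{g+\ell}$, divided by $m/n$, tends to infinity in probability. Together with (4.6), this proves $P(E_n)\to1$ with $e_n=0$, as well as the additional claim for Regime (c). Statement (ii) is trivial when $e_n=0$.

*Step 4: conclusion.* On $\Omega_n\cap\{|\hat h|\le K\}$, Lemma 4.1(iii) shows that $\hat h$ maximizes $S_{g_{\hat s}}(\cdot\,;x^{(1)})$. Lemma 4.1(i) and $P(E_n)\to1$ then give (i).

On $\Omega_n$, uniformly over $|j-s|\le K$,
$$\|u_j-\mu_1\|+\|v_j-\mu_2\|\le C(\epsilon_n+K/n)\sqrt\Delta .$$
By (4.1), the Kullback–Leibler divergence between the laws of $(x^*_t)_{-K<t\le K}$ and $x^{(0)}$ is therefore $o(K\Delta)=o(1)$. By Pinsker's inequality, their total variation distance also tends to zero.

When $|h^*|\le K$, the point $h^*$ maximizes the simulated walk on the window. Using Lemma 4.1(ii), we obtain on $\Omega_n$, for all $h$ and all $|j-s|\le K$,
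$$\tilde F(h-e_n)-\pi_n\le\hat F_j(h)\le\tilde F(h+e_n)+\pi_n,$$
where $\pi_n=C/M+o(1)+P(E_n^c\mid\text{data})$. Taking $j=s$, and $j=\hat s$ when $|\hat h|\le K$, bounds the first two terms in (iii). The third term is bounded by (i) and (ii), because $\xi_1$ has distribution function $E\tilde F$. ∎

### 4.2 Proof of Theorem 2.1

Take $N=1$. By the central limit theorem,
$$Z_n=\sqrt n\,(\tilde u-\mu_1^*,\ \tilde v-\mu_2^*)\xrightarrow{\mathcal D}Z .$$
The law of a window converges in total variation to its law under $(\mu_1^*,\mu_2^*)$. Up to $o(1)$, we may therefore use the latter in computing $\tilde F$.

Fix $x$ and $h<h'$. The difference $S_{\ell_z}(h')-S_{\ell_z}(h)=(h'-h)\ell_z(\bar x)$ is a linear form in $z$. It is nonzero, because $\bar x$ cannot equal both $\mu_1^*$ and $\mu_2^*$. By Fubini's theorem, for Lebesgue almost every $z$ the values of $S_{\ell_z}$ are almost surely distinct. This proves uniqueness.

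Take such a $z$, and let $z_n\to z$. For every $y$,
$$g_{\mu_1^*+z_{n1}/\sqrt n,\ \mu_2^*+z_{n2}/\sqrt n}(y)=g(y)+n^{-1/2}\ell_z(y)+o(n^{-1/2}).$$
Let $\xi_z^K$ maximize $S_{\ell_z}$ among the maximizers of $S_g$ on $|h|\le K$. For almost every $x$, the maximizer of the perturbed walk on $|h|\le K$ eventually equals $\xi_z^K$. Dominated convergence and the extended continuous mapping theorem give
$$\tilde F(h)\xrightarrow{\mathcal D}P(\xi_Z^K\le h\mid Z).\tag{4.7}$$
We have $\xi_Z^K=\xi_Z$ whenever $\mathcal A\subset[-K,K]$. Take expectations in (4.7), apply Lemma 4.2(iii), and let $M\to\infty$. ∎

### 4.3 Proof of Theorem 2.2

Take $N=1$ and condition on $x^{(0)}$ and $x^{(1)}$. For two of their $4K$ observations, $y$ and $\check y$, the conditional covariance of $\ell(y)$ and $\ell(\check y)$ is
$$\frac{(y-\mu_1)'H_1\Sigma_1H_1(\check y-\mu_1)}{s-K}+\frac{(y-\mu_2)'H_2\Sigma_2H_2(\check y-\mu_2)}{n-s-K}.$$
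Each numerator is a sum of $m$ independent terms with bounded variances, so it lies within $O_P(\sqrt m)$ of its mean. For distinct observations, the mean is $O(\Delta)$. For the same observation, it is $\operatorname{tr}\{(H_1\Sigma_1)^2\}+O(\sqrt m)$, because $\sum_k|\mu_{1k}-\mu_{2k}|\le\sqrt{m\Delta}$.

The conditional covariance matrix of the $4K$ variables $\ell(y)/\sigma_n$ thus tends to the identity in probability. As in Step 3 above, their Lyapunov ratios are $O_P(n^{-1/2})$. Their joint conditional law therefore converges, in probability, to the standard normal law on $\mathbb R^{4K}$. Weak convergence to this law is uniform over convex Borel sets (Ranga Rao, 1962).

Given the windows, the event that $h$ is the unique maximizer of $S_{g+\ell}$, in one window or in both, is a convex set in these variables. Let $p_{n,K}(h)$ be the probability that $h$ maximizes $S_g+\sigma_nW$ on $[-K,K]$. The last claim of Lemma 4.2 gives
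$$P(\xi_1=h)=p_{n,K}(h)+o(1),\qquad P(\xi_0=\xi_1=h)=p_{n,K}(h)^2+o(1).$$
The left sides are the first two moments of $\tilde F(h)-\tilde F(h-1)$. This difference therefore equals $p_{n,K}(h)+o_P(1)$.

By (4.3), the global maximizer of $S_g+\sigma_nW$ lies outside $[-K,K]$ with probability at most $C/M$. Hence
$$E\|\tilde F-G_n\|_\infty\le C/M+o(1).\tag{4.8}$$
Lemma 4.2(iii) and $M\to\infty$ prove the first assertion.

In the special case, $S_g$ does not depend on $n$, and $\sigma_n\to0$. Almost surely, $S_g$ decreases linearly in $|h|$ and $W(h)=o(|h|)$. So the maximizer of $S_g+\sigma_nW$ eventually equals the maximizer of $W$ on $\mathcal A$. ∎

### 4.4 Proof of Theorem 3.1

**Proof of (a).** We have $E\|\tilde F-E\tilde F\|_\infty\le C/M+o(1)$. This follows from Lemma 4.2 in Regime (b), and from (4.8) in Regime (c). Apply Lemma 4.2(iii) and let $M\to\infty$.

**Proof of (b).** Combine (4.7) with Lemma 4.2(iii) and let $M\to\infty$.

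**Proof of (c).** Choose $\zeta$ so large that the limits (2.1) at $\zeta$ and $-\zeta$ differ by more than $2\epsilon$. The two sequences of Bernoulli experiments are mutually contiguous. Suppose that, under each sequence, $p_n$ were within $\epsilon$ of the corresponding $F_n(0)$ with probability tending to one. By contiguity, under either sequence it would be within $\epsilon$ of both values with probability tending to one. This is impossible. ∎

### 4.5 Proof of Theorem 3.2

Interchanging the windows $x^{(1)}$ and $x^{(i)}$, for $1\le i\le N$, permutes observations within each of the two segments. This preserves the law of the data, and it leaves $T$, $\tilde u$ and $\tilde v$ unchanged. Hence $(T,\xi_i)$ has the same law as $(T,\xi_1)$. If $\mathbb F_N$ is the empirical distribution function of $\xi_1,\dots,\xi_N$, then
$$P(\xi_1\le h\mid T)=E\{\mathbb F_N(h)\mid T\}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality, applied given $(\tilde u,\tilde v)$, yields $E\|\mathbb F_N-\tilde F\|_\infty\le C/\sqrt N$. Also, for all $h$,
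$$|\mathbb F_N(h\pm e_n)-\hat F_s(h)|\le\Gamma_n:=\|\mathbb F_N-\tilde F\|_\infty+\omega_n+\|\tilde F-\hat F_s\|_\infty .$$
Since $\hat F_s$ is a function of $T$, it follows that
$$\|F^\circ-\hat F_s\|_\infty\le P(|\hat h-\xi_1|>e_n\mid T)+E(\Gamma_n\mid T).$$
Taking expectations and using Lemma 4.2, we obtain
$$\limsup_nE\|F^\circ-\hat F\|_\infty\le\frac CM+\frac C{\sqrt N}.$$
Letting $M,N\to\infty$ proves the first assertion.

Given $T$, the variable $(1-U)F^\circ(\hat h-1)+UF^\circ(\hat h)$ is exactly uniform. It differs from $U_n$ by at most $\|\hat F-F^\circ\|_\infty$, which proves the second assertion.

If $\alpha/2<U_n<1-\alpha/2$, then $\hat F(\hat h)>\alpha/2$ and $\hat F(\hat h-1)<1-\alpha/2$. Thus $\hat q(\alpha/2)\le\hat h\le\hat q(1-\alpha/2)$, which means that $s\in\mathcal I_\alpha$. ∎

### 4.6 Proof of Theorem 3.3

Now $m\asymp n\Delta\to\infty$ and $m=o(n)$. Write
$$H=H_1,\quad\Sigma=\Sigma_1,\quad\|y\|_H^2=y'Hy,\quad\delta=\mu_1-\mu_2,\quad D=\|\delta\|_H^2,\quad\gamma=\operatorname{tr}(H\Sigma).$$
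Note that $\Sigma_2-\Sigma\to0$ in operator norm. By Chernoff's inequality, every block of every $u_j$ and $v_j$ is within $o_P(1)$ of the corresponding block of $\mu_1$, uniformly. Hence, uniformly over $y,u$ among $\mu_1,\mu_2,u_j,v_j$,
$$\begin{gathered}B(y,u)=\{\tfrac12+o_P(1)\}\|y-u\|_H^2,\\ \nabla\Psi(y)-\nabla\Psi(u)=H(y-u)+o_P(\|y-u\|).\end{gathered}\tag{4.9}$$

*Step 1: the drift of the criterion.* Let $R_j=\sum_{t\le j}Y_t$. The martingales $\|R_j\|_H^2-E\|R_j\|_H^2$ and $\delta'HR_j$ have terminal variances $O(mn^2)$ and $O(n\Delta)$, respectively. Moreover, $E\|R_j\|_H^2=j\gamma+o(nm)$. Doob's inequality, applied to these and to their time reversals, gives uniformly in $j\in\mathcal T$ with $j\ge s$
$$\|u_j-\mu_2\|_H^2=\frac{s^2}{j^2}D+\frac\gamma j+o_P(\Delta),\qquad\|v_j-\mu_2\|_H^2=\frac\gamma{n-j}+o_P(\Delta).\tag{4.10}$$

Since $E\big|\|Y_t\|_H^2-\gamma\big|=o(m)$, the maximal inequality for averages gives
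$$\sup_h\frac1h\sum_{t=s+1}^{s+h}\big|\|Y_t\|_H^2-\gamma\big|=o_P(m).$$
For $t>s$, both $X_t-u_{t-1}$ and $X_t-v_t$ differ from $Y_t$ by $O_P(\sqrt\Delta)$, uniformly. By (4.9), the remainders in (4.4) therefore satisfy
$$\sum_{t=s+1}^{s+h}r_t=\frac\gamma2\sum_{t=s+1}^{s+h}\Big(\frac1t-\frac1{n-t}\Big)+h\,o_P(\Delta).$$
In (4.4), this cancels the terms in $\gamma$ coming from (4.10). Uniformly in $h>0$, we obtain
$$L(s+h)-L(s)=-\frac D2\sum_{t=s+1}^{s+h}\frac{s^2}{t^2}+\sum_{t=s+1}^{s+h}(a_t-b_t)'Y_t+h\,o_P(\Delta).\tag{4.11}$$
By (4.10), $\|a_t\|$ and $\|b_t\|$ are at most $C\sqrt\Delta$ for all these $t$, with probability tending to one. The martingale argument of Lemma 4.1(i), applied on both sides of $s$, now gives $\hat h=O_P(1/\Delta)$.

*Step 2: the limit of the estimator.* Let $K=\lceil M/\Delta\rceil$, $\tilde u=u_{s-K}$, $\tilde v=v_{s+K}$ and $w=\nabla\Psi(\tilde u)-\nabla\Psi(\tilde v)$. The proof of (4.5) still applies, because $\tilde u$ and $\tilde v$ are within $O_P(\sqrt\Delta)$ of $\mu_1$. The bound in (4.5) is now $O_P(n^{-1/2})=o_P(\sqrt\Delta)$.

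On the window,
$$a_t-b_t-w=\{\nabla\Psi(u_{t-1})-\nabla\Psi(\tilde u)\}-\{\nabla\Psi(v_t)-\nabla\Psi(\tilde v)\}.$$
The first brace depends only on dates before $t$, and the second only on dates after $t$. Both are uniformly $o_P(\sqrt\Delta)$. By truncation and Doob's inequality, replacing $a_t-b_t$ by $w$ changes (4.11) by $o_P(1)$, uniformly in $h\le K$. The same argument applies to the left of $s$.

Let $A$ be a block diagonal matrix with bounded blocks. The quadratic form $(\tilde u-\tilde v)'A(\tilde u-\tilde v)$ has mean
$$\delta'A\delta+\frac{\operatorname{tr}(A\Sigma)}{n\tau_n(1-\tau_n)}+o(\Delta)$$
and variance $O(\Delta/n+m/n^2)=o(\Delta^2)$. Taking $A=H$ and $A=H\Sigma H$, and using (4.9), gives
$$\|\tilde u-\tilde v\|_H^2=(1+\kappa)D+o_P(\Delta),\qquad w'\Sigma w=V+o_P(\Delta),\tag{4.12}$$
where $V=\delta'H\Sigma H\delta+\sigma_n^2\asymp\Delta$.

The vector $w$ is independent of the window. So, up to $o_P(1)$, the criterion on the window is a two-sided walk with outward drift $-D/2$ and step variance $V+o_P(\Delta)$. Donsker's theorem, the tightness from Step 1 and the argmax continuous mapping theorem yield
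$$\frac{D^2}V\,\hat h\xrightarrow{\mathcal D}\xi .$$

*Step 3: the limit of the simulation.* Combine $\hat h=O_P(1/\Delta)$ with (4.5), (4.9) and (4.12). Given the data, the outward steps of the simulated walk have mean $-\frac12(1+\kappa)D+o_P(\Delta)$ and variance $V+o_P(\Delta)$. Their fourth central moments are $O_P(\Delta^2)$. By Donsker's theorem and (4.3), the conditional law of
$$\frac{(1+\kappa)^2D^2}V\,h^*$$
converges in probability to the law of $\xi$.

The law of $\xi$ is symmetric and has a positive density. Hence the quantiles $\hat q(\alpha/2)$ and $\hat q(1-\alpha/2)$, multiplied by $D^2/V$, converge in probability to $\mp q_\alpha/(1+\kappa)^2$. Together with Step 2, this proves the theorem. ∎
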